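# Forward Gradients with Adam Have No Safe Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kuang and Wei observed that Adam diverges with forward gradients once the learning rate is raised. We ask whether a small enough constant learning rate is always safe, and show that it is not. We consider two-layer ReLU networks with Gaussian inputs and the absolute loss, of large width and larger input dimension. For every learning rate and every integrable label distribution, unmodified Adam with forward gradients almost surely beats the zero predictor by a fixed margin on only a vanishing fraction of its steps. Its expected average loss over $T$ steps is at least $T^{1/2-\gamma}$, where $\gamma>0$ is arbitrarily small in high dimension. We also give a noiseless objective on which Adam with backpropagation reaches a loss of the order of its learning rate, while Adam with forward gradients diverges.

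## 1 Introduction

The forward gradient [1] replaces the backward pass by one random directional derivative. Gao, Kuang and Wei [5] proved that, on smooth losses, SGD with this estimator finds points of small gradient if its constant learning rate is small enough. They then combined the estimator with Adam [9]. Training was slow at two small learning rates and diverged at a larger one. They suspected the weight that Adam gives to past gradients.

This raises a question: **is there always a constant learning rate at which forward Adam can safely be left running?** One might expect so, because each step of Adam is bounded by a multiple of the learning rate, however large the gradient noise is.

We answer the question with three results.

1. On two-layer ReLU networks, no learning rate is safe, even if the network can fit the labels exactly (Theorem 1). This covers any given pair of Adam's averaging parameters with $\beta_1<\sqrt{\beta_2}$, including the default pair and the case without momentum.
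2. On a noiseless objective, replacing backpropagation by forward gradients is enough to make a stable Adam diverge (Theorem 2).
3. The cause is a random walk of the hidden layer, which Adam's momentum and preconditioner are too weak to steer (Proposition 2).

## 2 Related Works

The closest work is that of Hiratani et al. [7], and the idea that weight diffusion destabilizes perturbation-based learning is theirs. They found that node perturbation is always unstable when the student does not match the teacher. They analyze mean-field dynamics for linear networks and treat nonlinear networks numerically. Hoy et al. [8] describe a random walk along flat directions under evolution strategies. Our theorem concerns the exact iterates of Adam on a nonlinear network, holds almost surely over an infinite horizon, and needs no mismatch.

Existing theory for adaptive zeroth-order methods points toward stability at small learning rates. Chen et al. [2] and Dbouk et al. [3] prove convergence bounds for variants of Adam under smoothness and bounded gradients. Song et al. [11] compute a positive mean-square stability threshold for zeroth-order Adam on quadratics, with the preconditioner frozen. These assumptions exclude the unbounded growth of curvature that drives our result.

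Reddi et al. [10] showed that Adam can fail when its normalization reverses the mean of skewed gradient samples; see also [6]. Zhang et al. [12] prove divergence for small $\beta_2$, and convergence on smooth problems for large, problem-dependent $\beta_2$. Those failures already occur with backpropagation, whereas the one in Theorem 2 does not.

## 3 Method and Results

### 3.1 Forward Adam

We write $|\cdot|$ for the Euclidean or Frobenius norm. Products, quotients and roots of vectors are taken coordinatewise.

**Definition 1** ([1, 5, 9]). *Fix $\alpha>0$, $\epsilon\ge0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Let $a_t$ be the gradient of the $t$-th sample loss at $\theta_t$, and let $V_t$ be independent standard Gaussian vectors. Starting from $\theta_1$ and $M_0=S_0=0$, forward Adam computes*

$$
\begin{aligned}
g_t&=(a_t\cdot V_t)V_t,\\
M_t&=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad S_t=\beta_2S_{t-1}+(1-\beta_2)g_t^2,\\
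\theta_{t+1}&=\theta_t-\alpha\,\frac{M_t/(1-\beta_1^t)}{\sqrt{S_t/(1-\beta_2^t)}+\epsilon},
\end{aligned}
$$

*with $0/0=0$. Adam with backpropagation uses $g_t=a_t$ instead.*

A set of times has *density zero* if its share of $\{1,\dots,T\}$ tends to $0$.

### 3.2 Divergence on ReLU Networks

Let $\sigma(z)=\max(z,0)$, with the conventions $\sigma'(0)=\operatorname{sign}(0)=1$. For $\theta=(u,W)\in\mathbb R^m\times\mathbb R^{m\times d}$, put

$$
h_\theta(x)=u\cdot\sigma(Wx),\qquad f(\theta)=\mathbb E|h_\theta(x)-y|.
$$

Here $x\sim\mathcal N(0,I_d)$, and the label $y$ has any conditional law with $\mathbb E|y|<\infty$. Each step uses one fresh sample $(x_t,y_t)$.

**Theorem 1.** *Let $0<\gamma<1/2$. There is $m_0(\beta_1,\beta_2)$, and for each $m\ge m_0$ there is $d_0(m,\beta_1,\beta_2,\gamma)$, such that the following holds for $d\ge d_0$. For every $\alpha>0$, every $\epsilon\ge0$, every label law and every $\theta_1\ne0$, forward Adam satisfies:*

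*(a) Almost surely, for every $A>0$, the set $\{t: |\theta_t|\ge 1/A,\ f(\theta_t)\le A\}$ has density zero.*

*(b) $\frac1T\sum_{t\le T}\mathbb E f(\theta_t)\ge T^{1/2-\gamma}$ for all large $T$.*

So at almost all steps, either the loss is huge or the weights are close to zero. Since $f$ is continuous, this gives the following.

**Corollary 1.1.** *Almost surely, for every $\delta>0$, the times with $f(\theta_t)\le f(0)-\delta$ have density zero. This holds even if $\theta_1$ is a global minimizer with zero loss.*

To see the mechanism, suppose that the rows of $W$ have a large length $R$ and that $u$ is of order $\alpha$. The gradient is then dominated by its $u$-part. The scalar $a_t\cdot V_t$ is nearly independent of the $W$-part of $V_t$, so $W$ receives almost pure noise. Adam rescales this noise to steps of order $\alpha$, and $R$ grows like $\sqrt t$. Meanwhile each step of $u$ changes the output by an amount of order $\alpha R$.

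The difficulty is that momentum lets later gradients reweight earlier noise. This creates a drift of order $1/R$, which is also the order of the outward drift of the walk. We show that the former is smaller by a power of $d$.

### 3.3 Comparison with Backpropagation

Consider the noiseless objective

$$
f(u,w,b)=|u|\,|w|+|b|,\qquad u,b\in\mathbb R,\quad w\in\mathbb R^d.
$$

At $w=0$ we take the gradient of $|w|$ to be the first basis vector.

**Theorem 2.** *Let $d\ge d_0(\beta_1,\beta_2)$. For every $\alpha>0$, $\epsilon\ge0$ and $\theta_1$:*

*(a) Adam with backpropagation has bounded iterates, and $\limsup_t f(\theta_t)\le C(\beta_1,\beta_2)\,\alpha\,(1+|\theta_1|+\alpha\sqrt d)$.*

*(b) For forward Adam, almost surely, $\{t:f(\theta_t)\le A\}$ has density zero for every $A$.*

The proofs of both theorems are in Appendices A–C.

## 4 Relation to the Experiments

We ran no experiments, and our theorems do not cover the MNIST network of [5]. For a simpler normalized update, however, the size of the effect can be computed exactly. The following is a variant of the known balance laws [4, 13].

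**Proposition 1.** *Train a ReLU perceptron, with any loss and batch size, by $\theta_{t+1}=\theta_t-\alpha\operatorname{sign}(a_t\cdot V_t)V_t$. Let $\theta^{\rm in}\in\mathbb R^{n_{\rm in}}$ be the weights and biases entering a hidden layer, and let $\theta^{\rm out}\in\mathbb R^{n_{\rm out}}$ be the weights leaving it. Then $\mathbb E(|\theta_t^{\rm in}|^2-|\theta_t^{\rm out}|^2)$ changes by exactly $\alpha^2(n_{\rm in}-n_{\rm out})$ per step.*

*Proof.* Homogeneity gives $\theta^{\rm in}\cdot a^{\rm in}=\theta^{\rm out}\cdot a^{\rm out}$. The mean of $\operatorname{sign}(a\cdot V)V$ is a multiple of $a$, so the terms linear in $\alpha$ cancel. The quadratic terms give the claim. □

The second hidden layer in [5] has about $10^6$ incoming and $10^4$ outgoing weights. Over $20000$ steps, the gain corresponds to about $\alpha\sqrt{20000}$ per incoming weight. At their three learning rates this is $0.003$, $0.03$ and $0.14$, against a usual initial scale of $1/\sqrt{1024}\approx0.03$. Only the last value is well above that scale, and only that rate diverged. This agreement is suggestive, but it is not a proof about their runs.

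## 5 Conclusions

Lowering a constant learning rate cannot make forward Adam stable in general, and neither can removing its momentum. On the networks studied here, a random walk of the hidden layer eventually undoes what was learned.

Theorem 1 is limited to the absolute loss, single samples and networks without biases. Its dimension thresholds are not explicit and depend on $(\beta_1,\beta_2)$, so it does not exclude a choice of $\beta_2$ tuned to a fixed network. It also gives no useful bound on when the divergence begins.

## A Appendix (Deterministic Facts about Adam)

Divide $\theta$ and $\epsilon$ by $\alpha$, and divide the loss and the labels by $\alpha^2$. This reduces both theorems to **$\alpha=1$**, which we assume from now on. The objective of Theorem 2 becomes $|u||w|+\mu|b|$, where $\mu$ is the reciprocal of the original learning rate.

Put $\pi_k=(1-\beta_1)\beta_1^k$ and $q_k=(1-\beta_2)\beta_2^k$. The update is $\theta_{t+1}=\theta_t-M_tp_t$, where

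$$
p_t=\frac{\kappa_t}{\sqrt{S_t}+\epsilon_t},\qquad \kappa_t=\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t},\qquad \epsilon_t=\epsilon\sqrt{1-\beta_2^t}.
$$

We set $p_t=0$ if its denominator vanishes. The factors $\kappa_t$ are bounded away from $0$ and $\infty$, and tend to $1$. Define

$$
D_t=g_t\sum_{k\ge0}\pi_kp_{t+k},\qquad \Pi_t=M_{t-1}\sum_{k\ge0}\beta_1^{k+1}p_{t+k}.
$$

Thus $-D_t$ is the total displacement that $g_t$ will ever cause.

**Lemma 1.** *For any sequence $(g_t)$, the $k$-th terms of these series are $O((\beta_1/\sqrt{\beta_2})^k)$. All coordinates of $M_tp_t$, $D_t$ and $\Pi_t$ are bounded by some $K=K(\beta_1,\beta_2)$, and*

$$
\theta_t-\theta_r=-\sum_{r\le s<t}D_s+\Pi_t-\Pi_r.\tag{1}
$$

*Proof.* We have $S_{t+k}\ge\beta_2^kS_t\ge q_kg_t^2$. Cauchy–Schwarz gives $M_t^2\le S_t\sum_k\pi_k^2/q_k$. The bounds follow, and we take $K$ large enough that they also hold with $\kappa_t$ replaced by $1$. Summing the identity $\Pi_t+D_t=M_tp_t+\Pi_{t+1}$ gives (1). □

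**Lemma 2.** *Consider one coordinate and a target $z$. Suppose that, for $t\ge r$, we have $(\theta_t-z)g_t\ge0$ whenever $|\theta_t-z|>1$.*

*(i) For all $t\ge r$, $|\theta_t-z|\le\max(|\theta_r-z|,1)+2K$.*

*(ii) Suppose also that $|g_t|\in[G,2G]$ for $t\ge r$, with $G\ge\epsilon$, $G>0$ and $S_{r-1}\le4G^2$. Then $|\theta_t-z|\le1+3K$ for all $t\ge r+C(1+|\theta_r-z|)$, where $C=C(\beta_1,\beta_2)$.*

*Proof.* During a stay above $z+1$ that begins at time $s$, we have $M_{s+k}\ge\beta_1^{k+1}M_{s-1}$. The total upward movement is therefore at most $|\Pi_s|\le K$. Either $s=r$ or $\theta_s\le z+1+K$. By symmetry this proves (i).

In (ii), $S_t\le4G^2$ and $|M_t|\le CG$ throughout. After boundedly many steps on one side of $[z-1,z+1]$, the coordinate moves toward $z$ at a speed bounded below. It thus comes within $1+K$ of $z$ in the stated time, and (i) applies from then on. □

*Proof of Theorem 2(a).* Every coordinate satisfies $\theta_tg_t\ge0$, so Lemma 2(i) bounds the iterates. A coordinate that vanishes or changes sign stays within $1+3K$ of zero afterwards. A coordinate that never does so is monotone and convergent. Its steps then tend to zero, and since $S_t$ is bounded and $|M_t|\ge(1-\beta_1)|g_t|$, so does its gradient. This is impossible for $b$. For $u$ it means $w_t\to0$, and hence $|u_t||w_t|\to0$. Undoing the scaling gives the bound. □

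## B Appendix (Growth of the Hidden Layer)

We treat both theorems together. Split $V_t=(\zeta_t,v_t)$ into its $u$-part and its $W$-part. In both cases,

$$
g_t=e_tz_tV_t,\qquad z_t=\phi(x_t;W_t)\cdot\zeta_t+\mu\nu_t+\delta_t,\qquad \delta_t=\nabla_W\big(u_t\cdot\phi(x_t;W_t)\big)\cdot v_t.
$$

- **Network model.** Here $\phi(x;W)=\sigma(Wx)$, $\mu=0$ and $e_t=\operatorname{sign}(u_t\cdot\phi(x_t;W_t)-y_t)$.
- **Norm model.** Here $m=1$, $W=w^\top$, $\phi=|w|$, $y_t=0$ and $e_t=\operatorname{sign}(u_t)$. The variables $\nu_t=e_t\operatorname{sign}(b_t)V_{t,b}$ are standard Gaussians, independent of the past and of $(\zeta_t,v_t)$. We drop the coordinate $b$ from $\theta$, $a_t$ and $V_t$, and replace $f$ by its lower bound $|u||w|$.

Let $\mathcal F_t$ be the history through step $t$, so that $\theta_t$ is $\mathcal F_{t-1}$-measurable. Put $R_t=|W_t|/\sqrt m$. For a parameter $\eta\le1/100$, call a time $t$ **good** if

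$$
|W_tW_t^\top-R_t^2I|\le\eta R_t^2,\qquad |u_t|\le\sqrt{R_t},\qquad 1\le S_{t-1,i}\le R_t^7\ \text{ for all } i.
$$

**Proposition 2.** *Consider the norm model, or the network model with $m\ge m_0$. There are $\eta,c_1>0$, depending only on $m,\beta_1,\beta_2$, with the following property. For each $\omega>0$ there is $d_0(m,\beta_1,\beta_2,\omega)$ such that, if $d\ge d_0$ and $r$ is a good time with $R=R_r$ large enough, then with conditional probability at least $1-\omega$:*

- *there is a good time $t\in[r+T/2,\,r+T]$ with $R_t^2\ge(1+c_1)R^2$, where $T=\lfloor R^2/d\rfloor$;*
- *$R_s\ge R/2$ for all $s\in[r,r+T]$.*

In this appendix, $c$ and $C$ depend only on $m,\beta_1,\beta_2$. The symbols $O_d$ and $o$ refer to $R\to\infty$, uniformly over good starting states. They, and the threshold for $R$, may also depend on $d,\epsilon,\mu$ and the labels.

We will use the following observation. Put $p_*=\beta_2^{20}/2$. If each of the adapted variables $X_s$ satisfies $\mathbb P(|X_s|\le a\mid\text{past})\le p_*$, then

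$$
\mathbb P\Big(\sum_{l\le j}q_lX_{t-l}^2<q_ja^2\Big)\le p_*^{\,j+1}.\tag{2}
$$

### B.1 The Mean Force on the Output Layer

For $s\in\mathbb Z$, let $\xi_s,\zeta_s$ be independent standard Gaussian vectors in $\mathbb R^m$. Put $\varphi_s=\sigma(\xi_s)/\sqrt m$ in the network model and $\varphi_s=1$ in the norm model. Define

$$
G_s=(\varphi_s\cdot\zeta_s)\zeta_s,\qquad D_s^\circ=G_s\sum_{k\ge0}\pi_k\Big(\sum_{l\ge0}q_lG_{s+k-l}^2\Big)^{-1/2}.
$$

**Lemma 3.** *In the norm model, and in the network model with $m\ge m_0$, there is $c_*>0$ such that $\mathbb E[\operatorname{sign}(\hat u\cdot\varphi_0)\,\hat u\cdot D_0^\circ]\ge3c_*$ for every unit vector $\hat u$.*

*Proof.* In the norm model $D_0^\circ>0$, which proves the claim. In the network model, we use constants that do not depend on $m$. Write $\varphi=\varphi_0$.

Averaging $D^\circ_{0,j}$ over all times other than $0$ gives $\chi(G_{0,j})$, where

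$$
\chi(g)=\sum_k\pi_k\,\mathbb E\frac{g}{\sqrt{q_kg^2+Z_k}},\qquad Z_k=\sum_{l\ne k}q_lG_{k-l,j}^2.
$$

The function $\chi$ is odd and increasing, and does not depend on $j$.

The quantity $|\varphi|^2$ concentrates at $1/2$. So for large $m$, we have $\mathbb P(|G_{0,j}|\le a)\le p_*$ for some $a=a(\beta_2)>0$. Then (2), with one index omitted, gives $\mathbb EZ_k^{-2}\le C$. Also $\mathbb EZ_k\le3/2$. For $r=1,2,3$, the $r$-th derivative of $g/\sqrt{q_kg^2+Z}$ is at most $CZ^{-r/2}$ in absolute value. The first derivative equals $Z(q_kg^2+Z)^{-3/2}$. Hence $\chi',\chi'',\chi'''$ are bounded, and $\chi'\ge c$ on $[-1,1]$.

Let $z,z'$ be independent standard Gaussians, and put

$$
I(a,r)=\mathbb E\chi(az^2+rzz'),\qquad \psi(r)=\mathbb E[z^2\chi'(rzz')].
$$

Since $I$ is odd in $a$, we have $I(a,r)=a\psi(r)+O(|a|^3)$. Since $\psi$ is even with bounded second derivative, $|\psi(r)-\psi(r')|\le C|r^2-r'^2|$. Therefore

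$$
\mathbb E[D^\circ_{0,j}\mid\varphi]=I\Big(\varphi_j,\sqrt{|\varphi|^2-\varphi_j^2}\Big)=\psi(|\varphi|)\varphi_j+O(\varphi_j^3).
$$

The expectation in the lemma is thus at least

$$
\mathbb E[\psi(|\varphi|)\,|\hat u\cdot\varphi|]-Cm^{-3/2}\sum_j|\hat u_j|.
$$

After centering, $\hat u\cdot\sigma(\xi_0)$ has a fixed positive variance and a bounded fourth moment. Hence $\mathbb E|\hat u\cdot\varphi|\ge c/\sqrt m$. Moreover $\psi\ge0$ everywhere, $\psi\ge c$ on $[0,1]$, and $\mathbb P(|\varphi|>1)\le e^{-cm}$. The last display is therefore at least $c/\sqrt m-C/m$, which is positive for large $m$. □

### B.2 A Stopped Process

Condition on the past of a good time, relabel that time as $0$, and put $L=\lceil\sqrt R\,\rceil$. Let $\tau$ be the first time at which one of the following fails:

$$
R/2\le R_t\le(K+2)R,\qquad |W_tW_t^\top-R_t^2I|\le2\eta R_t^2,\qquad |u_t|\le R^{3/4}.
$$

Put $\bar W_t=W_{\min(t,\tau-1)}$. From time $\tau$ on, we modify the process by setting $\delta_t=0$ and using $\bar W_t$ in the definitions of $z_t$ and $e_t$. The iterates are unchanged through time $\tau$. All estimates in the rest of this appendix concern the modified process.

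For $s\ge r\ge0$, define the frozen scalar $z_s^{(r)}=\phi(x_s;\bar W_r)\cdot\zeta_s+\mu\nu_s$. We have $|\bar W_s-\bar W_r|\le C\sqrt d\,(s-r)$. Before $\tau$, the variable $\delta_s$ is conditionally Gaussian with standard deviation at most $|u_s|(1+|x_s|)$. Hence

$$
\|z_s-z_s^{(r)}\|_p\le C_p\sqrt d\,\big(s-r+\|u_s1_{s<\tau}\|_p\big).\tag{3}
$$

Given $\mathcal F_{s-1}$, both $z_s$ and $z_s^{(r)}$ have $L^p$ norms at most $C_pR$.

In the network model, $\bar W_rx_s$ has the conditional law of $\bar R(\xi+\xi')$. Here $\bar R\ge R/2$, $\xi$ is standard Gaussian, and $|\xi'|\le2\eta|\xi|$. Enlarging $m_0$, we get $|\phi|\ge R\sqrt m/4$ with probability at least $1-p_*/2$. So in both models, each coordinate of $z_sV_s$ or $z_s^{(r)}V_s$ exceeds $cR$ in absolute value with conditional probability at least $1-p_*$. By (2) and $S_{-1,i}\ge1$,

$$
\mathbb E(R^2/S_{t,i})^{20}\le C\sum_j2^{-j}+2^{-t}R^{40}\le C\qquad(t\ge L).\tag{4}
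$$

The same bound holds if $z_s$ is replaced by $z_s^{(r)}$ for all $s\ge r$.

### B.3 The Output Layer Stays Small

Let $H_t$ be the sum of the $u$-coordinates of $S_{t-1}/R^2$.

**Lemma 4.** *For each $B$ there are $N$ and $\eta$, depending only on $B,m,\beta_1,\beta_2$, such that for large $R$ and all $t\ge L$,*

$$
\mathbb E[u_t\cdot(u_{t+N}-u_t)\mid\mathcal F_{t-1}]\le-c_*N|u_t|\quad\text{on }\{H_t\le B,\ |u_t|\ge1/\eta\}.
$$

*Proof.* For $S^*\in[0,4B]^m$ and $s\ge0$, define $D_s^*$ like $D_s^\circ$, but with the contribution of negative times under the root replaced by $\beta_2^{s+k+1}S^*$. By bounded convergence, there is $s_0(B)$ such that $\mathbb E|D_s^*-D_s^\circ|\le c_*$ for all $s\ge s_0$ and all $S^*$. Choose $N$ with

$$
2c_*(N-s_0)-K\sqrt m\,(s_0+2)>c_*N.
$$

Suppose that no $\eta$ works. Then there is a sequence of violating states with $\eta\to0$. We can take $R$ so large along it that $(\sqrt d\,R^{3/4}+\epsilon+\mu+\mathbb E|y|)/R\to0$. Pass to a subsequence along which $u_t/|u_t|\to\hat u$ and the $u$-part of $S_{t-1}/|\bar W_t|^2$ converges to some $S^*$.

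Given the state, the vectors $\xi_s=(\bar W_t\bar W_t^\top)^{-1/2}\bar W_tx_{t+s}$ are independent standard Gaussians. Build $G_s$ and $D_s^*$ from these and from $\zeta_{t+s}$. For each fixed $s$, the $u$-part of $e_{t+s}g_{t+s}/|\bar W_t|$ differs from $G_s$ by a term that tends to $0$ in probability. It follows that

$$
D^u_{t+s}-e_{t+s}D_s^*\to0\quad\text{in probability},
$$

where $D^u$ is the $u$-part of $D$. On $\{\varphi_s\ne0\}$, this holds term by term by continuity. On $\{\varphi_s=0\}$, all neurons are inactive with probability tending to $1$, and then both terms vanish.

Since $|u_t|\to\infty$, the sign $e_{t+s}$ agrees with $\operatorname{sign}(\hat u\cdot\varphi_s)$ on $\{\hat u\cdot\varphi_s\ne0\}$, outside an event of vanishing probability.

On $\{\hat u\cdot\varphi_s=0\}$, almost surely $\hat u_j\varphi_{s,j}=0$ for every $j$. If $\varphi_{s,j}=0$, then $D^*_{s,j}$ is odd in $\zeta_{t+s,j}$, and $e_{t+s}$ does not depend on that variable. So this event contributes nothing, whichever sign is used. Therefore

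$$
\mathbb E[\hat u\cdot D^u_{t+s}\mid\mathcal F_{t-1}]\to\mathbb E[\operatorname{sign}(\hat u\cdot\varphi_s)\,\hat u\cdot D_s^*].
$$

By Lemma 3, the limit is at least $2c_*$ for $s\ge s_0$. With (1) and the choice of $N$, this is a contradiction. □

**Lemma 5.** *For a suitable $\eta=\eta(m,\beta_1,\beta_2)$, we have $\sum_{t\le T}\mathbb E|u_t|^2\le CT$ and $\mathbb P(\max_{t\le T}|u_t|>R^{3/4})=o(1)$.*

*Proof.* The increments of $u$ are bounded, and $\mathbb E[|g_s^u|^2\mid\mathcal F_{s-1}]\le CR^2$. Hence, for $1\le k\le t$,

$$
\mathbb E[|u_t|^2|g^u_{t-k}|^2]\le CR^2\,\mathbb E(|u_{t-k}|+k)^2\le CR^2(\mathbb E|u_t|^2+k^2).
$$

For $t\ge L$, the initial state contributes at most $m\beta_2^tR^5\le1$ to $H_t$. Summing over $k$ gives $\mathbb E[|u_t|^2H_t]\le C(1+\mathbb E|u_t|^2)$, with $C$ independent of $\eta$.

Expand $|u_{t+N}|^3$ around $u_t$. Apply Lemma 4 on $\{H_t\le B\}$, and use $1_{H_t>B}\le H_t/B$ on the complement. For $t\ge L$ this gives

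$$
\mathbb E|u_{t+N}|^3-\mathbb E|u_t|^3\le-N(3c_*-C/B)\,\mathbb E|u_t|^2+C_{B,N,\eta}(1+\mathbb E|u_t|).
$$

Fix $B\ge C/c_*$, and take $N$ and $\eta$ from Lemma 4. The right side is then at most $-c_*N\,\mathbb E|u_t|^2+C$. Sum over $L\le t\le T$. Since $|u_t|\le C\sqrt R$ for $t\le L+N$, and $R^{3/2}=o(T)$, we obtain the first claim.

If $|u_t|>R^{3/4}$ for some $t\le T$, then bounded increments force $\sum_{t\le T}|u_t|^2\ge cR^{9/4}$. Markov's inequality gives the second claim. □

### B.4 The Hidden Layer Is Close to a Martingale

Let $\mathcal G_t$ be generated by the signs of the entries of $v_0,\dots,v_t$, together with $x_s,y_s,\zeta_s,\nu_s$ and $|v_{s,i}|$ for **all** $s$ and $i$. The variables $\theta_t$, $S_{t-1}$, $e_t$ and $z_s^{(t)}$, for $s\ge t$, are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the signs of $v_t$ are independent and uniform.

For a coordinate $i$ of $W$, we can write $D_{t,i}=e_tv_{t,i}\sum_k\pi_kF_{t,k,i}(z)$, where $z=(z_t,\dots,z_{t+k})$ and

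$$
F_{t,k,i}(z)=\frac{\kappa_{t+k}z_t}{Q(z)+\epsilon_{t+k}},\qquad Q(z)^2=\beta_2^{k+1}S_{t-1,i}+\sum_{j=0}^kq_{k-j}z_{t+j}^2v_{t+j,i}^2.
$$

Define $\tilde D_{t,i}$ by replacing $z$ with $\tilde z=(z_t^{(t)},\dots,z_{t+k}^{(t)})$. It is bounded by $K$, and it equals the sign of $v_{t,i}$ times a $\mathcal G_{t-1}$-measurable variable. Thus

$$
X_t=W_0-\sum_{2L\le s<t}\tilde D_s
$$

is a martingale.

**Lemma 6.** $\mathbb E\max_{t\le T}|W_t-X_t|\le CRd^{-1/4}+o(R)$.

*Proof.* The boundary terms in (1) and the first $2L$ steps contribute $O_d(\sqrt R)$. For $t\ge2L$, we expand $F=F_{t,k,i}$ around $\tilde z$. Put $\Delta_{t,j}=z_{t+j}-z^{(t)}_{t+j}$. By (3) and Lemma 5,

$$
\sum_{t\le T}\|\Delta_{t,j}\|_2^2\le Cd(1+j)^2T,\qquad \sum_{t\le T}\|\Delta_{t,j}\|_4^2\le Cd(1+j)^2R^{3/4}T.\tag{5}
$$

The second bound uses $\|u_s1_{s<\tau}\|_4^2\le R^{3/4}\|u_s\|_2$.

*Remainder.* Let $J^2=\sum_jq_{k-j}\Delta_{t,j}^2v_{t+j,i}^2$ and $Q_*=\min(Q(z),Q(\tilde z))$. Since $Q$ is the Euclidean norm of an affine function,

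$$
|Q(z)-Q(\tilde z)|\le J,\qquad 0\le Q(z)-Q(\tilde z)-\nabla Q(\tilde z)\cdot(z-\tilde z)\le\frac{J^2}{2Q(\tilde z)}.
$$

So the first-order expansion of $F$ has remainder at most

$$
C\big(|\Delta_{t,0}|JQ_*^{-2}+|z_t^{(t)}|J^2Q_*^{-3}\big).
$$

By Hölder's inequality and (4), its product with $|v_{t,i}|$ has mean at most $C(k+1)R^{-2}\sum_{j\le k}\|\Delta_{t,j}\|_4^2$. By (5), the sum over $t$, $i$ and $k$, with weights $\pi_k$, is $O_d(R^{3/4})$.

*Linear terms.* Fix $j\le k$, and let $Y_t\in\mathbb R^{md}$ have entries $e_tv_{t,i}\,\partial F_{t,k,i}/\partial z_{t+j}$, evaluated at $\tilde z$. This derivative is bounded by $C(Q(\tilde z)^{-1}+|z_t^{(t)}v_{t+j,i}|Q(\tilde z)^{-2})$. Hence $\|Y_{t,i}\|_4\le C/R$ by (4).

Each $Y_{t,i}$ is again the sign of $v_{t,i}$ times a $\mathcal G_{t-1}$-measurable variable. So the off-diagonal entries of $\Gamma=\sum_{2L\le t\le T}Y_tY_t^\top$ are sums of martingale differences, with $L^2$ norms at most $C\sqrt T/R^2$. The diagonal entries have $L^2$ norms at most $CT/R^2$. For $T\ge d$, this gives $\mathbb E|\Gamma|\le C\sqrt d\,T/R^2$.

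However the scalars $\Delta_{t,j}$ depend on the signs, every partial sum satisfies

$$
\Big|\sum_{2L\le t<s}\Delta_{t,j}Y_t\Big|^2\le|\Gamma|\sum_{t\le T}\Delta_{t,j}^2\qquad(s\le T).
$$

By Cauchy–Schwarz and (5), the largest norm of a partial sum has mean at most $C(1+j)d^{3/4}T/R\le C(1+j)Rd^{-1/4}$. Summing over $j\le k$ with weights $\pi_k$ proves the lemma. □

**Lemma 7.** *There is a nondecreasing process $\Lambda_t\in[0,K^2R^2]$, $t\le T$, with $\mathbb P(\Lambda_{\lceil T/2\rceil}\ge c_2R^2)=1-o(1)$ for some $c_2=c_2(m,\beta_1,\beta_2)\in(0,1]$, and*

$$
\mathbb E\max_{t\le T}|X_tX_t^\top-W_0W_0^\top-\Lambda_tI|\le CR^2/\sqrt d.
$$

*Proof.* Let $\tilde D_{t,j\bullet}$ denote row $j$ of $\tilde D_t$. For $t\ge2L$, the matrices

$$
X_{t+1}X_{t+1}^\top-X_tX_t^\top-\operatorname{diag}_j\big(|\tilde D_{t,j\bullet}|^2\big)
$$

are martingale differences. Their second moments are at most $C(\mathbb E|X_t|^2+d)\le CR^2$. By Doob's inequality, they contribute at most $CR\sqrt T\le CR^2/\sqrt d$.

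It remains to compare the rows. Put $r=t-L$ and

$$
\hat D_{t,i}=|z_t^{(r)}v_{t,i}|\sum_{k\le L}\pi_k\Big(\sum_{s=r}^{t+k}q_{t+k-s}\big(z_s^{(r)}v_{s,i}\big)^2\Big)^{-1/2}.
$$

For fixed $k$, the numerator and the root differ from those in $|\tilde D_{t,i}|$ by $o(R)$ in $L^2$. This follows from (3) and from $\beta_2^L\,\mathbb ES_{r-1,i}=o(1)$. By (4) and the termwise bound in Lemma 1, $\mathbb E\big||\tilde D_{t,i}|-\hat D_{t,i}\big|=o(1)$, uniformly in $t$.

Given $\mathcal F_{r-1}$ and $(x_s,\zeta_s,\nu_s)_{s\ge r}$, the variables $\hat D_{t,i}$ are independent, identically distributed and bounded by $K$. Let $\lambda_t$ be their conditional second moment. Then

$$
\mathbb E\big||\tilde D_{t,j\bullet}|^2-d\lambda_t\big|\le C\sqrt d+o(1).
$$

So the asserted bound holds with $\Lambda_t=d\sum_{2L\le s<t}\lambda_s$.

Given $\mathcal F_{r-1}$, the numerator of $\hat D_{t,i}$ exceeds $cR$ with probability at least $1/2$. The root for $k=0$ is at most $CR$ with probability at least $3/4$. Hence $\mathbb E[\lambda_t\mid\mathcal F_{t-L-1}]\ge c$. Since $\lambda_t$ is $\mathcal F_{t+L}$-measurable, its deviations from these conditional means are uncorrelated at distances above $2L$. Their sum has variance $O(LT)=o(T^2)$, which gives the lower bound on $\Lambda$. □

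*Proof of Proposition 2.* Put $\eta'=c_2\eta/4$. By Lemmas 6 and 7, for large $d$ and then large $R$,

$$
\max_{t\le T}|W_tW_t^\top-W_0W_0^\top-\Lambda_tI|\le\eta'R^2
$$

with probability at least $1-\omega/2$. Taking the trace and the traceless part gives

$$
|R_t^2-R^2-\Lambda_t|\le\eta'R^2,\qquad |W_tW_t^\top-R_t^2I|\le(\eta+\eta')R^2.
$$

Outside a further event of probability $o(1)$, Lemma 5 now gives $\tau>T$, so the modified process is the true one through time $T$. Likewise, Lemma 7 gives $R_t^2\ge(1+c_2/2)R^2$ for $t\ge T/2$, and hence $|W_tW_t^\top-R_t^2I|\le\eta R_t^2$.

By Lemma 5, some deterministic $t\in[T/2,T]$ has $\mathbb E|u_t|^2\le C$. At that time, $|u_t|\le\sqrt R$ and $1\le S_{t-1,i}\le R^7$ hold with probability $1-o(1)$, by Markov's inequality and (4). So $t$ is good. □

## C Appendix (Divergence of Forward Adam)

Constants may now depend on all parameters of the problem. Let $n=m+md$, and let $w_j$ be row $j$ of $W$. We use two facts.

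First, for $a\ne0$, the map $V\mapsto(a\cdot V)V$ is two-to-one onto $\{a\cdot g>0\}$, apart from a null set, and has Jacobian $2(a\cdot V)^n$. So the forward gradient has density

$$
(2\pi\,a\cdot g)^{-n/2}\exp\Big(-\frac{|g|^2}{2\,a\cdot g}\Big)\quad\text{on }\{a\cdot g>0\}.\tag{6}
$$

In the norm model, $g_t$ is a coordinate projection of such a vector in dimension $n+1$, with $(a_t,\pm\mu)$ in place of $a$.

Second, some neuron $j$ has $\max(|u_j|,|w_j|)\ge|\theta|/\sqrt{2m}$. When it is active, $|a|\ge\max(w_j\cdot x,|u_j||x|)$. In the norm model, $|a|=|\theta|$. So there is $\eta_0>0$ such that, with conditional probability at least $1/3$,

$$
\eta_0|\theta_t|\le|a_t|\le|\theta_t|/\eta_0\quad\text{and}\quad\min_i|g_{t,i}|\ge\eta_0|\theta_t|.\tag{7}
$$

**Lemma 8.** *Given $A$ and $R_*$, there are $\ell_0$ and $p>0$ with the following property. If $1/A\le|\theta_t|\le A$ and $\max_iS_{t-1,i}\le A$, then with conditional probability at least $p$ there is a good time $s\in[t,t+\ell_0]$ with $R_s\ge R_*$. In the norm model, the lower bound on $|\theta_t|$ is not needed.*

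*Proof.* Fix a large $R$. The target $\theta^*$ has $u^*=0$, $W^*_{11}=\pm R$, $W^*_{jj}=R$ for $2\le j\le m$, and all other entries zero. To *steer* coordinate $i$ means to require $g_i\in\operatorname{sign}(\theta_i-\theta_i^*)[R,2R]$. We impose requirements on $O_d(R)$ steps, each with conditional probability bounded below uniformly in the starting state.

In the norm model, steer all coordinates. Since $\mu>0$, the dropped coordinate can always make the inner product in (6) at least $1$, which gives the lower bound on the probabilities.

In the network model, use three phases.

*Phase 1.* A step with (7) and with $g_i\in\operatorname{sign}(a_i)[\sqrt R,2\sqrt R]$ for all $i$ moves each coordinate by at least some $c>0$. It has $a\cdot g\ge1$, so its probability is bounded below by (6). Take one such step if needed to ensure $|W_{11}|\ge c/2$. Give $W^*_{11}$ the sign of $W_{11}$.

*Phase 2.* Steer all coordinates except $u_1$. Require also $g_{u_1}\in e_t[R^3,2R^3]$, $|x|\le2\sqrt d$ and $w_1\cdot x\ge|w_1|$. The old momentum is $O(\sqrt R)$, so $|W_{11}|$ increases until it reaches its target and then stays near it. Thus $|w_1|\ge c/2$ throughout, and

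$$
a\cdot g\ge cR^3/2-O_d(R^2)\ge1.
$$

By Lemma 2, after $O(R)$ steps every steered coordinate is within $1+3K$ of its target.

*Phase 3.* Keep the requirements on $g$. Require instead $\operatorname{sign}(W_{11}^*)x_1\in[1,2]$, $x_j\in[-2,-1]$ for $j\ge2$, and $|y|\le Y$. Here $Y$ is fixed so that this event has positive probability for both signs. Only neuron $1$ is active, and $w_1\cdot x\ge R/2$. So $a\cdot g\ge1$ still holds, and $e_t=\operatorname{sign}(u_1)$ whenever $|u_1|>1$. Lemma 2 now applies to $u_1$ as well.

In both models, all coordinates end within $1+3K$ of the target, with $1\le S_i\le4R^6$. For large $R$ this state is good. □

**Lemma 9.** *Given $B,\omega>0$, there are $N,A_0$ and $c>0$ such that, if $r=|\theta_t|\ge A_0$ and $\max_iS_{t-1,i}\le Br^2$, then $\mathbb P(f(\theta_{t+2N})\le cr\mid\mathcal F_{t-1})\le\omega$.*

*Proof.* Choose $N$ with $(2/3)^N\le\omega/4$. The next $2N$ iterates lie in the cube $\mathcal C=\theta_t+[-2NK,2NK]^n$, on which $f$ is $Cr$-Lipschitz.

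We first show that the set of small loss is thin. There is a coordinate $i$ such that any $\theta',\theta''\in\mathcal C$ differing only in coordinate $i$ satisfy

$$
f(\theta')+f(\theta'')\ge c_0r\,|\theta_i'-\theta_i''|.\tag{8}
$$

Indeed, the left side is at least $\mathbb E|h_{\theta'}(x)-h_{\theta''}(x)|$. If $|w_j|\ge r/\sqrt{2m}$, take the coordinate $u_j$. If $|u_j|\ge r/\sqrt{2m}$, take $W_{j1}$, and use

$$
\mathbb E|\sigma(w'\cdot x)-\sigma(w''\cdot x)|\ge\tfrac12\mathbb E|(w'-w'')\cdot x|,
$$

which follows from $\sigma(z)-\sigma(-z)=z$. In the norm model, use $f(\theta')+f(\theta'')\ge|u'w'-u''w''|$ in the same way.

Outside an event of probability $3\omega/4$, each half of the window $[t,t+2N)$ contains a step with (7), and $|a_s|/r$, $|V_s|$ and $|\nu_s|$ are bounded by a constant throughout. On the remaining event, for $s$ in the second half, the coordinates of $S_{s-1}/r^2$ lie in a fixed compact subset of $(0,\infty)$.

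For such $s$, let $\theta^{(s)}\in\mathcal C$ be the value that $\theta_{t+2N}$ would take if all gradients after $g_s$ were zero. Coordinate $i$ of $\theta_s-\theta^{(s)}$ is $\Psi(g_{s,i}/r)$, where

$$
\Psi(g)=\sum_{0\le k<t+2N-s}\frac{\kappa_{s+k}\beta_1^k\,(\beta_1M_{s-1,i}/r+(1-\beta_1)g)}{\beta_2^{k/2}\sqrt{\beta_2S_{s-1,i}/r^2+(1-\beta_2)g^2}+\epsilon_{s+k}/r}.
$$

The other coordinates do not depend on $g_{s,i}$. These functions belong to a compact family of real-analytic functions, all nonconstant because their limits at $\pm\infty$ have opposite signs. So, within a bounded range of $g$, the preimage of a short interval has uniformly small measure. Otherwise some member of the family would be constant on a set of positive measure.

By (8) and Fubini's theorem, the values of $g_s/r$ in a bounded box for which $f(\theta^{(s)})\le2c_sr$ have measure tending uniformly to $0$ as $c_s\to0$. Fix any $\eta_s>0$. When $\eta_s\le|a_s|/r\le C$, the conditional laws of $g_s/r$ are tight and uniformly absolutely continuous. This is because they come from one law of the form (6) by rotations, bounded dilations and, in the norm model, a projection. We can therefore choose $c_s>0$ such that, in this range, $f(\theta^{(s)})\le2c_sr$ has conditional probability at most $\omega/(4N)$.

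Start with $\eta_{t+N}=\eta_0/2$ and choose the constants in order of time. Given $\eta_s$, choose $c_s$ as above. Then choose $\eta_{s+1}\le\eta_s$ so small that, for large $r$,

$$
|f(\theta_{t+2N})-f(\theta^{(s)})|\le c_sr
$$

whenever all later $|a_{s'}|$ are below $\eta_{s+1}r$. This is possible because the updates are Lipschitz in $g/r$ while $S/r^2$ is bounded below.

Finally, consider the last $s$ in the second half with $|a_s|\ge\eta_sr$. It exists by (7). If $f(\theta_{t+2N})\le r\min_{s'}c_{s'}$, then $f(\theta^{(s)})\le2c_sr$. A union bound over $s$ completes the proof. □

*Proof of Theorem 1 and Theorem 2(b).* For Theorem 2, take $\gamma=1/4$.

*Long excursions.* Apply Proposition 2 repeatedly, with $1-\omega=(1+c_1)^{-\gamma/2}$. The lengths of successive stages grow geometrically, so $\log_{1+c_1}\ell+C$ stages cover $\ell$ steps. Hence, from a good time $r$ with $R_r\ge R_*$ and $R_*$ large,

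$$
\mathbb P\big(|\theta_{r+s}|\ge\max(R_*/2,\,c\sqrt s)\ \text{ for all } s\le\ell\ \big|\ \mathcal F_{r-1}\big)\ge c\,\ell^{-\gamma/2}.\tag{9}
$$

*Calm times.* Put $U_s=((1+|x_s|)|V_s|+\mu|\nu_s|)\,|V_s|$, extended to an independent, identically distributed sequence on $\mathbb Z$. Then $|g_s|\le(1+|\theta_s|)U_s$. Since the steps are bounded,

$$
\max_iS_{t-1,i}\le(1+|\theta_t|)^2Z_t,\qquad Z_t=C\sum_{k\ge1}k^2\beta_2^kU_{t-k}^2.
$$

Call $t$ *calm* if $Z_t\le B$. Given $\omega'>0$, take $B=\mathbb EZ_1/\omega'$. By the ergodic theorem, the other times have density at most $\omega'$.

*Bounded weights are rare.* Fix $A'$, and consider the calm times with $1/A'\le|\theta_t|\le A'$. In the norm model, omit the lower bound. Let $t_1$ be the first such time, and let $t_{k+1}$ be the first one after $t_k+\ell_0$. Here $\ell_0$ comes from Lemma 8, with $R_*>2A'$. By that lemma and (9),

$$
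\mathbb E[\min(t_{k+1}-t_k,\ell)\mid\mathcal F_{t_k-1}]\ge c\,\ell^{1-\gamma/2}\quad\text{on }\{t_k<\infty\}.
$$

Apply the strong law for bounded martingale differences, and then let $\ell\to\infty$. Almost surely, either the sequence ends or $t_k/k\to\infty$. So these calm times have density zero.

*Large weights give large loss.* Fix $A$, and take $N$ from Lemma 9 for the values $4B$ and $\omega'$. Let $A'\ge A$ be large. If $|\theta_{t+2N}|>A'$, then $|\theta_t|\ge A'-C$. For calm $t$ with $|\theta_t|\ge A'-C$, Lemma 9 bounds the conditional probability of $f(\theta_{t+2N})\le A$ by $\omega'$. By the same strong law, applied in each residue class modulo $2N$, these events have upper density at most $\omega'$.

Together, the last three steps show that $\{t:|\theta_t|\ge1/A,\ f(\theta_t)\le A\}$ has upper density at most $3\omega'$. In the norm model the same holds for $\{t:f(\theta_t)\le A\}$. Letting $\omega'\to0$ and $A\to\infty$ along sequences proves Theorem 1(a) and Theorem 2(b).

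*Expected loss.* Take $B=4\,\mathbb EZ_1$. The covariances of $Z_t$ are summable. So with probability $1-O(1/T)$, its average over $[T/4,T/2]$ is at most $2\,\mathbb EZ_1$, and then at least half of these times are calm. By Lemma 8 at time $1$ and by (9), all of these times have $|\theta_t|\ge c\sqrt T$ with probability at least $cT^{-\gamma/2}$. Lemma 9 with $\omega=1/2$ now gives

$$
\sum_{t\le T}\mathbb Ef(\theta_t)\ge c\,T\cdot\sqrt T\cdot T^{-\gamma/2}
$$

for large $T$. This implies Theorem 1(b), also after undoing the scaling. □
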